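\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Rej}{\mathrm{Rej}}

\title{A Short Proof of the Satisfiability Bounds for $\omega$-regular
Properties in Interval-valued Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Dutreix and Coogan on
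finite Interval-valued Markov Chains with closed intervals and
history-dependent adversaries. The theorem says that the least probability of
satisfying an $\omega$-regular property is one minus the greatest probability
of reaching a largest set of non-accepting states in the product with a
Deterministic Rabin Automaton. We define the target as the set of states
which, under some adversary, recur on a rejected path with positive
probability. Almost every rejected path then reaches the target by definition.
An interpolation between the interval endpoints turns the whole target into
non-accepting bottom components at once. The proof needs no auxiliary Markov
Decision Process, no merging of overlapping components and no optimal
adversary. The two upper bound theorems of Dutreix and Coogan follow, as does
the correctness of a two-rule search for the target.
\end{abstract}

\section{INTRODUCTION}

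An \emph{Interval-valued Markov Chain} (IMC) specifies each transition
probability only up to an interval. Under the adversarial interpretation, the
probabilities are chosen anew at every step, with knowledge of the past. An
$\omega$-regular property therefore has a range of satisfaction probabilities,
and verification asks for the endpoints of this range.

For an ordinary Markov Chain, one forms the product with a \emph{Deterministic
Rabin Automaton} (DRA) and computes the probability of reaching an accepting
\emph{Bottom Strongly Connected Component} (BSCC) \cite{BK}. For an IMC, the
BSCCs change with the chosen probabilities. Dutreix and Coogan \cite{DC18}
showed that one choice nevertheless produces a largest set of non-accepting
states, and that the lower endpoint is given by a reachability problem for this
set. Their argument merges two refinements of the product by a case analysis
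and then compares reachability probabilities in two more lemmas. For the
passage from arbitrary adversaries to Markov Chains it appeals to
\cite{BK,CHK}. The method is developed further in \cite{DC19}.

The simplest earlier proof that we know of is the one indicated by Weininger,
Meggendorfer and K\v{r}et\'{\i}nsk\'{y} \cite{WMK}. Written out for the theorem
of \cite{DC18}, it has four steps.
\begin{enumerate}
\item Replace the IMC by a finite \emph{Markov Decision Process} (MDP) whose
actions are the vertices of the transition polytopes, and translate adversaries
into strategies and back \cite{SVA,CSH}.
\item Show that the states and actions recurring along a path almost surely
form an \emph{end component} \cite{CY,dA}.
\item Merge overlapping non-accepting end components, so that one memoryless
strategy can serve them all (compare \cite{CdAH}).
\item Randomize over actions to turn the merged components into BSCCs.
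\end{enumerate}
Haddad and Monmege \cite{HM} and Sproston \cite{Sp} handle end components
directly on the intervals. Asadi et al.\ \cite{As} do so for polytopes, and
prove the corresponding reduction for parity conditions. In all these works the
relevant sets are defined by their structure, and one must then show that paths
settle in them.

We define the target by the behavior of paths instead: it consists of the
states that recur on a rejected path with positive probability under some
adversary. That almost all rejected paths settle in it is then immediate. We
show that its strongly connected components, in one fixed graph, can be made
into non-accepting BSCCs. These components are disjoint, so nothing has to be
merged. Steps 1 and 3 disappear, step 2 shrinks to a geometric bound at a
single state, and step 4 becomes one explicit formula.

The theorems are those of \cite{DC18}, and our contribution is this argument.
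The geometric bound is the classical estimate behind \cite{CY,dA}. The two
tests that we apply to a state are essentially those of the search procedure in
\cite{DC18}, and the first also appears in \cite{HM,Sp}.

Section II fixes notation and Section III states the problem. Section IV proves
the lower bound and derives the upper bounds and the search algorithm from it.
Section V works through an example.

\section{PRELIMINARIES}

An IMC $\I=(Q,\check T,\hat T,\Pi,L)$ has a finite state set $Q$, a finite set
$\Pi$ of atomic propositions, a labeling $L:Q\to 2^\Pi$, and bounds
$\check T,\hat T:Q\times Q\to[0,1]$ with $\check T\le\hat T$ and
$\sum_y\check T(x,y)\le 1\le\sum_y\hat T(x,y)$ for every $x$. A \emph{row at
$x$} is a probability distribution $p$ on the states with
\[
\check T(x,y)\le p(y)\le \hat T(x,y)\qquad\text{for all }y .
\]
The rows at $x$ form a non-empty compact set $D(x)$. Choosing one row at each
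state gives a Markov Chain \emph{induced} by $\I$. An IMC is \emph{induced} by
$\I$ if it is obtained from $\I$ by shrinking intervals.

An \emph{adversary} $\nu$ assigns to every finite sequence of states a row at
its last state, from which the next state is drawn. We write $\PP^\nu_z$ for
the law of the resulting infinite path from $z$. The infimum and supremum over
all adversaries of the probability of a property $\psi$ are
$\check\PP_\I(z\models\psi)$ and $\hat\PP_\I(z\models\psi)$. The event of
visiting a set $U$ at some time $n\ge0$ is $\Diamond U$. The non-empty set of
states that a path visits infinitely often is $\Inf$.

A BSCC of a Markov Chain is a non-empty set of states which the chain cannot
leave and which is strongly connected by transitions of positive probability.

\begin{fact}\label{fact}
A finite Markov Chain started in a BSCC $B$ has $\Inf=B$ almost surely.
\end{fact}

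\noindent Indeed, from any state of $B$, a given $y\in B$ is visited within the
next $|B|$ steps with probability bounded away from zero.

A DRA $\A=(S,2^\Pi,\delta,s_0,Acc)$ has a finite state set $S$, a transition
function $\delta:S\times2^\Pi\to S$, an initial state $s_0$, and a set $Acc$ of
\emph{Rabin pairs} $(E_i,F_i)$ of subsets of $S$. It accepts a word if, for
some $i$, the run visits $F_i$ infinitely often and $E_i$ finitely often. The
$\omega$-regular properties are those recognized by DRAs.

\section{PROBLEM FORMULATION}

Fix an IMC $\I$ and a DRA $\A$ recognizing a property $\phi$.

\begin{definition}
The \emph{product} $\I\otimes\A$ is the IMC on $X=Q\times S$ in which the
interval from $\langle q,s\rangle$ to $\langle q',s'\rangle$ is that from $q$
to $q'$ if $s'=\delta(s,L(q'))$, and is $[0,0]$ otherwise.
\end{definition}

We regard $E_i$ and $F_i$ as subsets of $X$ through the second coordinate. A
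non-empty set $B\subseteq X$ is \emph{non-accepting} if
\begin{equation}\label{eq:nonacc}
B\cap F_i\neq\emptyset\ \Longrightarrow\ B\cap E_i\neq\emptyset
\qquad\text{for every }i,
\end{equation}
and \emph{accepting} otherwise. A path is \emph{rejected} if its set $\Inf$ is
non-accepting. We denote this event by $\Rej$.

Since $\A$ is deterministic, a path of $\I$ from $q$ has exactly one lift from
$\langle q,s_0\rangle$ that follows $\delta$. The rows at $q$ correspond
bijectively to the rows at each $\langle q,s\rangle$. Adversaries therefore
transfer in both directions, and
\begin{equation}\label{eq:lift}
\check\PP_\I(q\models\phi)=1-\sup_\nu\PP^\nu_{\langle q,s_0\rangle}(\Rej),
\end{equation}
where $\nu$ ranges over the adversaries of the product.\footnote{As in the
product of \cite{DC18}, the automaton reads the label of each state entered. To
have it read the initial label too, start from
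$\langle q,\delta(s_0,L(q))\rangle$. Our proofs apply to every starting state.}

For a Markov Chain $\M$ induced by the product, let $U^N(\M)$ be the union of
its non-accepting BSCCs. Let $U^N_\ell$ be the union of the sets $U^N(\M)$ over
all such $\M$. It is not evident that a single chain realizes this union.

\begin{definition}\label{def:worst}
An IMC $\J$ induced by $\I\otimes\A$ is a \emph{worst-case NASIMC}
(Non-Accepting-Static IMC) if $U^N(\M)=U^N_\ell$ for every chain $\M$ induced
by $\J$, and $\J$ keeps the intervals of $\I\otimes\A$ on all transitions from
states outside $U^N_\ell$.
\end{definition}

\noindent These IMCs form the class $[\I\otimes\A]^N_\ell$ of \cite{DC18}.

\medskip
\noindent\textbf{Problem statement}: Prove that a worst-case NASIMC exists, and
that in each of them the upper bound on the probability of reaching $U^N_\ell$
from $\langle q,s_0\rangle$ equals $1-\check\PP_\I(q\models\phi)$.

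\section{PROVING THE SATISFIABILITY BOUNDS}

In this section, $\check T$, $\hat T$, rows and adversaries are those of the
product.

\subsection{Lower Bound}

Define
\[
U=\bigl\{x\in X:\ \PP^\nu_z(\Rej\text{ and }x\in\Inf)>0
\text{ for some adversary $\nu$ and some }z\in X\bigr\}.
\]
A finite union of null events is null. Hence, for every $\nu$ and $z$,
\begin{equation}\label{eq:settle}
\text{$\PP^\nu_z$-almost every rejected path has }\Inf\subseteq U .
\end{equation}

Let $G$ be the directed graph on $X$ with an edge $x\to y$ whenever $p(y)>0$
for some row $p$ at $x$. Under any adversary, almost every path follows the
edges of $G$. For $x\in W\subseteq X$, let $C_W(x)$ be the strongly connected
component of $x$ in the restriction of $G$ to $W$. These components, which may
be singletons, partition $W$. We say that $x$ \emph{passes in $W$} if
\begin{itemize}
\item[(i)] some row at $x$ gives probability one to $C_W(x)$, and
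\item[(ii)] $C_W(x)$ meets $E_i$ for every $i$ such that $x\in F_i$.
\end{itemize}

\begin{lemma}\label{lem:pass}
Every state of $U$ passes in $U$.
\end{lemma}

\begin{proof}
Let $x\in U$, with $\nu$ and $z$ as in the definition of $U$, and put
$C=C_U(x)$. A path in $G$ eventually stays in its set $\Inf$ and keeps visiting
all of it, so that set is strongly connected. For such a path,
$x\in\Inf\subseteq U$ forces $\Inf\subseteq C$. By \eqref{eq:settle},
\begin{equation}\label{eq:witness}
\PP^\nu_z(\Rej\text{ and }x\in\Inf\subseteq C)>0 .
\end{equation}
Applying \eqref{eq:nonacc} to the set $\Inf$ of any one path in this event
gives (ii).

For (i), let $\theta=\max_{p\in D(x)}p(C)$ and suppose $\theta<1$. Whatever the
history, a step from $x$ lands in $C$ with probability at most $\theta$. So the
probability that, from time $n$ on, the path stays in $C$ and visits $x$ at
least $m$ times is at most $\theta^m$. Letting $m\to\infty$ and taking the
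union over $n$ gives $\PP^\nu_z(x\in\Inf\subseteq C)=0$, contrary to
\eqref{eq:witness}.
\end{proof}

\begin{lemma}\label{lem:rows}
If every state of $W$ passes in $W$, there are rows $p_x$, $x\in W$, such that
each $C_W(x)$ is a non-accepting BSCC of every induced chain that uses these
rows.
\end{lemma}

\begin{proof}
Fix $x\in W$ and put $C=C_W(x)$. By (i),
\begin{equation}\label{eq:test}
\check T(x,y)=0\ \text{ for }y\notin C,\qquad
\sum_{y\in C}\check T(x,y)\le1\le\sum_{y\in C}\hat T(x,y).
\end{equation}
Hence, for some $\lambda\in[0,1]$, the vector
\begin{equation}\label{eq:row}
p_x(y)=\begin{cases}
(1-\lambda)\,\check T(x,y)+\lambda\,\hat T(x,y),&y\in C,\\
0,&y\notin C,
\end{cases}
\end{equation}
sums to one and is a row at $x$. It is positive on every edge $x\to y$ of $G$
with $y\in C$. If $\lambda>0$, this holds because $\hat T(x,y)>0$. If
$\lambda=0$, it holds because the lower bounds sum to one, so that $p_x$ is the
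only row at $x$.

With these rows, each component cannot be left and keeps all its internal
edges. It is thus a BSCC, and it is non-accepting by (ii).
\end{proof}

The following is Theorem 1 of \cite{DC18}, together with the existence claims
on which its statement rests (Corollary 2 and Remark 1 there).

\begin{theorem}\label{thm:lower}
Let $\I$ be an IMC and $\A$ a DRA recognizing $\phi$. Then $\I\otimes\A$
induces a worst-case NASIMC. For every worst-case NASIMC $\J$ and every
$q\in Q$,
\[
\check\PP_\I(q\models\phi)
=1-\hat\PP_{\I\otimes\A}\bigl(\langle q,s_0\rangle\models\Diamond U^N_\ell\bigr)
=1-\hat\PP_{\J}\bigl(\langle q,s_0\rangle\models\Diamond U^N_\ell\bigr).
\]
In particular, the last quantity does not depend on $\J$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pass}, Lemma~\ref{lem:rows} applies to $W=U$. Form $\J_0$
from the product by shrinking the intervals at each $x\in U$ to the single row
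$p_x$. Every chain $\M$ induced by $\J_0$ satisfies
\[
U\subseteq U^N(\M)\subseteq U^N_\ell\subseteq U .
\]
The first inclusion is Lemma~\ref{lem:rows}. For the last, if $x$ lies in a
non-accepting BSCC of an induced chain, use that chain as the adversary, start
at $x$, and apply Fact~\ref{fact}. So $U=U^N_\ell$, and $\J_0$ is a worst-case
NASIMC.

Given an adversary $\nu$, let $\nu'$ follow $\nu$ until the first visit to $U$
and use the rows $p_x$ from then on. For every $z$, statement
\eqref{eq:settle} and Fact~\ref{fact} give, respectively, the two inequalities
\begin{equation}\label{eq:sandwich}
\PP^\nu_z(\Rej)\ \le\ \PP^\nu_z(\Diamond U)\ \le\ \PP^{\nu'}_z(\Rej).
\end{equation}
Thus $\sup_\nu\PP^\nu_z(\Rej)=\sup_\nu\PP^\nu_z(\Diamond U)$, and
\eqref{eq:lift} yields the first equality. The second holds because the
probability of $\Diamond U$ depends only on the rows chosen at states outside
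$U$, where $\J$ and the product offer the same rows.
\end{proof}

\begin{remark}
The proof did not need the suprema to be attained. They are attained by one
chain induced by the product, so the reachability bounds in
Theorem~\ref{thm:lower} may also be read as maxima over induced chains
(compare \cite{CHK}). For completeness we recall Blackwell's argument \cite{Bl}.

Let $\tau$ be the hitting time of $U$. For $0<\beta<1$, the contraction
principle gives a solution of $v=1$ on $U$ and
$v(x)=\beta\max_{p\in D(x)}\sum_yp(y)v(y)$ off $U$. Let $\M_\beta$ use $p_x$ on
$U$ and a maximizing vertex of the polytope $D(x)$ elsewhere. Iterating the
equation gives
$\mathbb E^\nu_z[\beta^\tau]\le v(z)=\mathbb E^{\M_\beta}_z[\beta^\tau]$ for
all $\nu$ and $z$, where $\beta^\infty=0$. There are finitely many vertices, so
$\M_\beta$ equals a fixed $\M$ along a sequence $\beta\to1$. In the limit,
$\PP^\nu_z(\Diamond U)\le\PP^\M_z(\Diamond U)$, and the latter equals
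$\PP^\M_z(\Rej)$ by \eqref{eq:sandwich}.
\end{remark}

\subsection{Upper Bound}

Theorems 2 and 3 of \cite{DC18} both follow from Theorem~\ref{thm:lower} and
the identity
\begin{equation}\label{eq:dual}
\hat\PP_\I(q\models\phi)=1-\check\PP_\I(q\models\neg\phi).
\end{equation}
Let $U^A_u$ be the union of the accepting BSCCs of all chains induced by the
product. Define a \emph{best-case ASIMC} (Accepting-Static IMC) as in
Definition~\ref{def:worst}, with accepting BSCCs and $U^A_u$ in place of
non-accepting BSCCs and $U^N_\ell$.

\begin{theorem}
Let $\I$ be an IMC and $\A$ a DRA with one Rabin pair recognizing $\phi$. Then
$\I\otimes\A$ induces a best-case ASIMC. For every best-case ASIMC $\J$ and
every $q\in Q$,
\[
\hat\PP_\I(q\models\phi)
=\hat\PP_\J\bigl(\langle q,s_0\rangle\models\Diamond U^A_u\bigr).
\]
\end{theorem}

\begin{proof}
Replace the pair $(E,F)$ by the two pairs $(\emptyset,E)$ and $(F,S)$. By
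\eqref{eq:nonacc}, a non-empty set is non-accepting for the new pairs exactly
when it misses $E$ and meets $F$, that is, when it is accepting for $(E,F)$. So
the new automaton recognizes $\neg\phi$, its set $U^N_\ell$ is $U^A_u$, and its
worst-case NASIMCs are the best-case ASIMCs of $\I\otimes\A$. Apply
Theorem~\ref{thm:lower} and \eqref{eq:dual}.
\end{proof}

\begin{theorem}
Let $\I$ be an IMC and $\overline\A$ a DRA with initial state $\bar s_0$
recognizing $\neg\phi$. For every worst-case NASIMC $\J$ of
$\I\otimes\overline\A$ and every $q\in Q$,
\[
\hat\PP_\I(q\models\phi)
=\hat\PP_\J\bigl(\langle q,\bar s_0\rangle\models\Diamond U^N_\ell\bigr),
\]
where $U^N_\ell$ is taken in $\I\otimes\overline\A$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:lower} to $\overline\A$ and use \eqref{eq:dual}.
\end{proof}

\subsection{Search Algorithm}

Although $U$ was defined by quantifying over adversaries, the same two lemmas
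show how to compute it.

\begin{corollary}\label{cor:search}
Start with $W=X$. As long as some state of $W$ does not pass in $W$, delete any
such state. This procedure ends with $W=U^N_\ell$ after at most $|X|$
deletions.
\end{corollary}

\begin{proof}
If $x\in U\subseteq W$, then $C_U(x)\subseteq C_W(x)$. Conditions (i) and (ii)
survive enlarging the component, so $x$ passes in $W$ by Lemma~\ref{lem:pass}.
Hence no state of $U=U^N_\ell$ is ever deleted. When the procedure stops,
Lemma~\ref{lem:rows} gives $W\subseteq U^N_\ell$.
\end{proof}

All tests can be read off the intervals. By \eqref{eq:row}, condition (i) is
equivalent to \eqref{eq:test}. If $\sum_y\check T(x,y)=1$, the edges of $G$
from $x$ are those with $\check T(x,y)>0$. Otherwise they are those with
$\hat T(x,y)>0$, as \eqref{eq:row} with $C=X$ shows. For rational bounds, the
search thus takes time polynomial in the size of the product.

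\begin{remark}
The search in \cite{DC18} takes every transition with $\hat T>0$ as an edge.
This needs the above adjustment when the lower bounds sum to one. For example,
take a single Rabin pair and states $x\in F_1\setminus E_1$ and $y\in E_1$,
with self-loop intervals $[1,1]$ and intervals $[0,1]$ between them in both
directions. The larger graph makes $\{x,y\}$ look like a non-accepting BSCC,
although $\{x\}$ is an accepting BSCC of every induced chain. The theorems of
\cite{DC18} are unaffected.
\end{remark}

\section{CASE STUDY}

We run the search on the six-state grid of \cite[Sec.~V]{DC18}, with the bounds
tabulated there. State $q_1$ is green, $q_3$ and $q_5$ are red, and the others
are white. The property is ``green infinitely often, or eventually always
white''. An automaton that stores the latest color recognizes it, so we may
work on $Q$ itself with the pairs $(\emptyset,\{q_1\})$ and
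$(\{q_1,q_3,q_5\},\{q_0,q_2,q_4\})$.

The components of $G$ are $\{q_0,q_1,q_5\}$, $\{q_2,q_4\}$ and $\{q_3\}$. Each
state of the first has a positive lower bound towards $q_4$ and fails (i). Both
states of the second fail (ii). The absorbing state $q_3$ passes, so
Corollary~\ref{cor:search} gives $U^N_\ell=\{q_3\}$. The greatest probabilities
$v_j$ of reaching $q_3$ from $q_j$ satisfy
\[
v_3=1,\quad v_2=v_4=0,\quad v_1=0.6+0.05\,v_1,\quad
v_0=0.6+0.2\,v_1,\quad v_5=0.5\,v_1 .
\]
By Theorem~\ref{thm:lower}, the lower bounds at $q_0,\dots,q_5$ are
$\frac{26}{95},\frac{7}{19},1,0,1,\frac{13}{19}$. These agree with the rounded
values in \cite{DC18}.

\section{CONCLUSIONS}

Defining the target through the recurrent behavior of rejected paths reduces
the satisfiability bounds of \cite{DC18} to a geometric estimate and an
interpolation formula. The formula relies on the constraints being intervals,
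which allows all exits from a component to be closed without losing an internal
edge. For general polytopes this can fail, and the graph has to depend on the
component, as it does in \cite{As}.

\begin{thebibliography}{99}

\bibitem{BK}
C.~Baier and J.-P. Katoen, \emph{Principles of Model Checking}. MIT Press,
2008.

\bibitem{DC18}
M.~Dutreix and S.~Coogan, ``Satisfiability bounds for $\omega$-regular
properties in interval-valued Markov chains,'' in \emph{IEEE Conference on
Decision and Control}, 2018, pp. 1047--1052. arXiv:1809.06352.

\bibitem{CHK}
T.~Chen, T.~Han, and M.~Kwiatkowska, ``On the complexity of model checking
interval-valued discrete time Markov chains,'' \emph{Information Processing
Letters}, vol.~113, no.~7, pp. 210--216, 2013.

\bibitem{DC19}
M.~Dutreix and S.~Coogan, ``Specification-guided verification and abstraction
refinement of mixed monotone stochastic systems,'' arXiv:1903.02191, 2019.

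\bibitem{WMK}
M.~Weininger, T.~Meggendorfer, and J.~K\v{r}et\'{\i}nsk\'{y}, ``Satisfiability
bounds for $\omega$-regular properties in bounded-parameter Markov decision
processes,'' in \emph{IEEE Conference on Decision and Control}, 2019.
arXiv:2207.13660.

\bibitem{SVA}
K.~Sen, M.~Viswanathan, and G.~Agha, ``Model-checking Markov chains in the
presence of uncertainties,'' in \emph{TACAS}, 2006.

\bibitem{CSH}
K.~Chatterjee, K.~Sen, and T.~A. Henzinger, ``Model-checking $\omega$-regular
properties of interval Markov chains,'' in \emph{FoSSaCS}, 2008, pp. 302--317.

\bibitem{CY}
C.~Courcoubetis and M.~Yannakakis, ``The complexity of probabilistic
verification,'' \emph{Journal of the ACM}, vol.~42, no.~4, pp. 857--907, 1995.

\bibitem{dA}
L.~de~Alfaro, ``Formal verification of probabilistic systems,'' Ph.D.
dissertation, Stanford University, 1997.

\bibitem{CdAH}
K.~Chatterjee, L.~de~Alfaro, and T.~A. Henzinger, ``Trading memory for
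randomness,'' in \emph{QEST}, 2004, pp. 206--217.

\bibitem{HM}
S.~Haddad and B.~Monmege, ``Interval iteration algorithm for MDPs and IMDPs,''
\emph{Theoretical Computer Science}, vol.~735, pp. 111--131, 2018.

\bibitem{Sp}
J.~Sproston, ``Qualitative reachability for open interval Markov chains,''
\emph{PeerJ Computer Science}, vol.~9, e1489, 2023. arXiv:1809.06954.

\bibitem{As}
A.~Asadi, K.~Chatterjee, E.~Kafshdar Goharshady, M.~Karrabi, A.~Montaseri, and
A.~Shafiee, ``Quantitative analysis of $\omega$-regular robust MDPs,''
arXiv:2608.25968, 2026.

\bibitem{Bl}
D.~Blackwell, ``Discrete dynamic programming,'' \emph{Annals of Mathematical
Statistics}, vol.~33, no.~2, pp. 719--726, 1962.

\end{thebibliography}

\end{document}
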